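# Moment Transport Shaping for the Gaussian Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite constellation can approach the capacity of the Gaussian channel by using unequal probabilities, or by placing equally likely points carefully. With unequal probabilities the gap to capacity is exponentially small in the number $m$ of points. With equally likely points a gap of order $1/m$ is known to be achievable, but to our knowledge the optimal rate has remained open. We show that it is $m^{-\kappa+o(1)}$, where

$$\kappa=\frac{1+P}{\sqrt{1+2P}}\,\log\frac{1+P+\sqrt{1+2P}}{P}$$

and $P$ is the signal-to-noise ratio. The exponent is the same in every dimension $d$, uniformly as $(\log m)/d\to\infty$. It is attained by transporting a truncated Gaussian sample onto a system of moment restrictions. The analysis also gives the exact exponents under a cardinality constraint and under a peak constraint.

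## 1 Introduction

The capacity of the power-constrained Gaussian channel is achieved by a Gaussian input, whereas a transmitter uses finitely many signals. There are two ways to make a finite input resemble a Gaussian. *Probabilistic shaping* assigns unequal probabilities to the points. *Geometric shaping* keeps the points equally likely and chooses their positions, so that uniformly distributed code symbols can be mapped to them directly.

For probabilistic shaping, Wu and Verdú (2010) showed that Gauss quadrature makes the gap to capacity exponentially small in the number $m$ of points. Geometric shaping is less well understood. Sun and van Tilborg (1993) proved that its gap tends to zero. The best rate we know of is the $O(1/m)$ bound of Abbe and Barron (2011) for Gaussian quantiles. This leaves the question of how fast the gap of the best equiprobable constellation decays.

A similar choice arises in statistics. Empirical likelihood enforces moment restrictions by reweighting a sample. Kremer and Schölkopf (2024) enforce them by transporting the sample, and they show that the leading-order cost is governed by the covariance of the *gradients* of the moment functions. Moving points leaves their probabilities unchanged, which is what geometric shaping requires. We identify the moment restrictions that control the gap to capacity and impose them by transport. We then prove that no equiprobable constellation has a better exponent.

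**Our contributions**

- We determine the optimal gap for $m$ equally likely points to be $m^{-\kappa+o(1)}$, with an explicit $\kappa>1$, at every signal-to-noise ratio.
- We attain this rate by Moment Transport Shaping (MTS), a contraction iteration started from an i.i.d. sample.
- We prove both bounds uniformly in the dimension. This determines the high-rate slope of the optimal soft-covering exponent of the Gaussian channel.
- We find the exact exponents for scalar inputs with arbitrary probabilities and either a bounded number of atoms or a bounded amplitude.

Section 2 sets up the problem and Section 3 states the construction and the results. Section 4 compares exponents and Section 5 discusses earlier work. All proofs are in Appendix A.

## 2 Capacity Gaps and Output Approximation

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, with density $\varphi$. Logarithms are natural. The channel maps $X\sim\mu$ to $Y=\sqrt P X+Z$, where $Z\sim\gamma$ is independent of $X$. Under the power constraint $E|X|^2\le d$, its capacity is $\frac d2\log(1+P)$.

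Put $s=P/(1+P)$, and let $r_\mu$ be the density with respect to $\gamma$ of the normalized output $\sqrt s\,X+\sqrt{1-s}\,Z$. We use the divergences

$$h^2(\mu)=E_\gamma(\sqrt{r_\mu}-1)^2,\qquad D(\mu)=E_\gamma[r_\mu\log r_\mu],\qquad \chi^2(\mu)=E_\gamma(r_\mu-1)^2,$$

which satisfy $h^2\le D\le\chi^2$. Writing mutual information as a difference of differential entropies gives

$$\operatorname{gap}(\mu):=\frac d2\log(1+P)-I(X;Y)=D(\mu)+\frac s2\big(d-E|X|^2\big). \tag{1}$$

In particular, $\operatorname{gap}(\mu)\ge h^2(\mu)$ under the power constraint. The quantity of interest is

$$\Delta_d(m)=\inf\Big\{\operatorname{gap}(\mu):\ \mu=\frac1m\sum_{i=1}^m\delta_{x_i},\ \ \frac1m\sum_{i=1}^m|x_i|^2\le d\Big\}.$$

Our lower bound allows repeated points, so it covers all inputs whose probabilities are multiples of $1/m$. Our upper bound uses distinct points.

## 3 Moment Transport Shaping

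Define

$$\eta=\operatorname{arcosh}(1+1/P),\qquad q=e^{-\eta},\qquad c=\coth\eta,\qquad \kappa=c\,\eta .$$

This is the $\kappa$ of the abstract. We will use the identities

$$s=\frac{2q}{1+q^2},\qquad c=\frac{1+q^2}{1-q^2}=\frac1{\sqrt{1-s^2}}>1. \tag{2}$$

**Moment restrictions.** Let $H_\alpha$, $\alpha\in\mathbb N_0^d$, be the orthonormal Hermite polynomials of $\gamma$. Our moment functions are the damped polynomials

$$f_\alpha(x)=H_\alpha(\sqrt{2c}\,x)\,e^{-(c-1)|x|^2/2}.$$

Let $\mathcal F_n$ be the span of those with $|\alpha|\le n$. It consists of the functions $p(x)e^{-(c-1)|x|^2/2}$ with $p$ a polynomial of degree at most $n$.

**Theorem 3.1 (Diagonalization).** *For every compactly supported probability measure $\mu$ and every $\lambda\in\mathbb R$,*

$$E_\gamma(r_\mu-\lambda)^2=c^d(1-q^2)^{d/2}\sum_\alpha q^{|\alpha|}\big(E_\mu f_\alpha-\lambda E_\gamma f_\alpha\big)^2 .$$

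The terms with $|\alpha|\le n$ vanish for a suitable $\lambda$ if

$$E_\mu f=0\qquad\text{for all } f\in\mathcal F_n^0:=\{f\in\mathcal F_n: E_\gamma f=0\}. \tag{3}$$

The next two results show that these restrictions correspond to an output divergence of about $e^{-\eta n}$.

**Proposition 3.2 (Sufficiency).** *For $0<\tau<\eta$ there is $C=C(P,\tau)$ such that every compactly supported probability measure satisfying (3) has*

$$\chi^2(\mu)\le C^d\,\big(E_\mu e^{|X|^2/2}\big)^2\,e^{-(\eta-\tau)n}.$$

**Proposition 3.3 (Necessity).** *Let $d=1$. There is $c_0=c_0(P)>0$ such that, for $n\ge1$, every probability measure with $h^2(\mu)\le c_0n^{-1/2}e^{-\eta n}$ satisfies*

$$|E_\mu f-E_\gamma f|\le\tfrac14E_\gamma|f|\qquad\text{for all }f\in\mathcal F_n. \tag{4}$$

**Transport.** It remains to satisfy (3) with $m$ equal masses and with $n$ as large as possible. Fix $\epsilon\in(0,1/4)$ and set

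$$L=\log m,\qquad n=\lfloor(1-2\epsilon)cL\rfloor,\qquad A^2=2(1-\epsilon)L,\qquad B=\{x:|x|\le A\}. \tag{5}$$

Draw $x_1,\dots,x_m$ independently from $\gamma$ conditioned on $B$. Choose a basis $\xi_1,\dots,\xi_M$ of $\mathcal F_n^0$ such that the functions $\varphi\xi_k$ are orthonormal in $L^2(dx)$.

We charge $|u_i|^2/\varphi(x_i)$ for moving $x_i$ by $u_i$. If the restrictions (3) are linearized in the $u_i$, the cheapest displacement has the form $u_i=v_\theta(x_i)$, where

$$v_\theta(x)=\varphi(x)\sum_k\theta_k\nabla\xi_k(x).$$

The moment violations after this displacement, and their Jacobian at $\theta=0$, are

$$F_k(\theta)=\frac{\gamma(B)}m\sum_i\xi_k\big(x_i+v_\theta(x_i)\big),\qquad
\widehat G_{kl}=\frac{\gamma(B)}m\sum_i\varphi(x_i)\,\nabla\xi_k(x_i)\cdot\nabla\xi_l(x_i).$$

The matrix $\widehat G$ is the gradient covariance of Kremer and Schölkopf (2024), here for a location-dependent cost. Repeating the linearized step removes the violations exactly.

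**Definition 3.4 (MTS).** Starting from $\theta=0$, iterate $\theta\leftarrow\theta-\widehat G^{-1}F(\theta)$. If the iteration converges to $\theta^*$, the MTS input is the uniform distribution on the points $x_i+v_{\theta^*}(x_i)$.

### 3.1 Convergence and Optimality

In the following theorem $P$ and $\epsilon$ are fixed, and $o(1)$ tends to zero as $(\log m)/d\to\infty$, uniformly in $d$.

**Theorem 3.5 (Convergence).** *With probability $1-o(1)$, the matrix $\widehat G$ is invertible and the iteration converges geometrically. On this event, the MTS input has $m$ distinct points, satisfies (3), and has $E_\mu e^{|X|^2/2}\le m^{o(1)}$.*

To meet the power constraint, we run MTS at a slightly larger value of $P$ and rescale the points. This gives the upper bound in our main result.

**Theorem 3.6 (Optimal rate).** *For every $P>0$ and $\epsilon>0$ there is $R_0$ such that, for all $d\ge1$ and all $m\ge e^{R_0d}$,*

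$$m^{-\kappa-\epsilon}\le\Delta_d(m)\le m^{-\kappa+\epsilon}.$$

*The same bounds hold for the infima of $h^2$, $D$ and $\chi^2$ over equiprobable $m$-point inputs without a power constraint.*

The lower bound has a short explanation. Condition (4) forces an atom with $x^2/2\approx n/c$, and it limits the mass of that atom to about $e^{-x^2/2}$. Every atom has mass at least $1/m$, so $n$ cannot be much larger than $c\log m$.

The exponent does not deteriorate with the dimension. By contrast, the $d$-fold product of a scalar constellation, with $m$ points in total, has exponent at most $\kappa/d$.

### 3.2 Soft Covering

In soft covering, a codebook of $m=\lceil e^{dR}\rceil$ equally likely words is chosen so that its output imitates that of an i.i.d. Gaussian input. Let $D^*_d(R)$ be the infimum of $D$ over such codebooks. Theorem 3.6 gives

$$\lim_{R\to\infty}\ \sup_{d\ge1}\ \Big|\frac{-\log D_d^*(R)}{dR}-\kappa\Big|=0,$$

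and likewise for $h^2$ and $\chi^2$. An i.i.d. Gaussian codebook has $E\chi^2=((1+P)^d-1)/m$, which corresponds to slope $1$ in $R$. The optimal slope $\kappa$ is strictly larger.

### 3.3 Weighted Inputs

Now let $d=1$ and allow arbitrary probabilities, keeping the power constraint. Let $\Delta^{\rm card}(m)$ be the infimum of the gap over inputs with at most $m$ atoms. Let $\Delta^{\rm peak}(A)$ be its infimum over inputs supported in $[-A,A]$.

**Theorem 3.7 (Cardinality and peak constraints).** *For every $P>0$, as $m\to\infty$ and $A\to\infty$ respectively,*

$$\Delta^{\rm card}(m)=e^{-(2\eta+o(1))m},\qquad \Delta^{\rm peak}(A)=e^{-(\kappa+o(1))A^2/2}.$$

At the level of exponents, requiring $m$ equal probabilities therefore costs as much as limiting the amplitude to $\sqrt{2\log m}$.

## 4 Comparison of Exponents

The table evaluates the closed forms. The two weighted columns give $E$ in a gap of $e^{-Em}$. The two equiprobable columns give $E$ in a gap of $m^{-E}$.

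| $P$ | Weighted: Wu–Verdú guarantee $2\log(1+1/P)$ | Weighted: optimum $2\eta$ | Equiprobable: Abbe–Barron guarantee | Equiprobable: optimum $\kappa$ |
|---|---|---|---|---|
| 0.1 | 4.796 | 6.178 | 1 | 3.102 |
| 1 | 1.386 | 2.634 | 1 | 1.521 |
| 10 | 0.191 | 0.887 | 1 | 1.065 |

As $P\to0$ we have $\kappa=\log(2/P)+o(1)$, so the improvement over $1/m$ is an arbitrarily large power of $m$. As $P\to\infty$ we have $\kappa=1+2/(3P)+O(P^{-2})$.

## 5 Related Work

Equiprobable signaling was studied by Sun and van Tilborg (1993) and Abbe and Barron (2011). Wu and Verdú (2010) raised the question of the exponent under a cardinality constraint. Ma, Wu and Yang (2024) corrected their lower bound and determined the required number of atoms up to constant factors. Polyanskiy and Wu (2014) proved $\Delta^{\rm peak}(A)=e^{-\Theta(A^2)}$, with different constants in the two directions. Theorem 3.7 supplies the exact constants for both problems.

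We take from Kremer and Schölkopf (2024) the idea of transporting an empirical measure onto moment restrictions, together with the role of a nonsingular gradient covariance. We do not need their entropic regularization. Transport projections onto moment constraints also appear in Blanchet, Kang and Murthy (2019). The existence of equal-weight quadratures has been studied by Seymour and Zaslavsky (1984), Bondarenko, Radchenko and Viazovska (2013), and Kane (2015). Bondarenko et al. also move points along gradients, and Kane's topological theorem offers another approach to the existence part of Theorem 3.5.

The analytic tools are classical. Rescaled Hermite expansions of Gaussian kernels follow from Mehler's formula. Karvonen, Oates and Girolami (2021) use rescaled Gauss–Hermite rules for kernel quadrature, and our upper bound in Theorem 3.7 uses a rule of that type. Bounding an atom by a Christoffel function is the Chebyshev–Markov–Stieltjes argument. Its use to obstruct equal weights goes back to Bernstein (1937).

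## 6 Conclusion

We have determined the exponent at which equiprobable signaling approaches the capacity of the Gaussian channel. A small transport of a truncated Gaussian sample attains it, and the same moment functions prove that it cannot be improved. Our results do not identify the lower-order factors. They also do not determine the soft-covering exponent at a fixed finite rate.

## Appendix A: Proofs

Constants $C$ may depend on $P$, $\epsilon$ and a fixed $\tau$. They never depend on $d$, $m$ or $n$.

### A.1 Previous Results

We use the following standard facts (Szegő, 1975).

**Hermite polynomials.** In one variable,

$$uH_j=\sqrt{j+1}\,H_{j+1}+\sqrt j\,H_{j-1},\qquad H_j'=\sqrt j\,H_{j-1},\qquad \sum_jH_j(u)\frac{t^j}{\sqrt{j!}}=e^{tu-t^2/2}. \tag{6}$$

**Mehler's formula.** For $0<t<1$,

$$K_t(x,y):=\sum_\alpha t^{|\alpha|}H_\alpha(x)H_\alpha(y)=(1-t^2)^{-d/2}\exp\frac{2t\,x\cdot y-t^2(|x|^2+|y|^2)}{2(1-t^2)}. \tag{7}$$

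Put $\psi_\alpha(x)=f_\alpha(x)e^{-|x|^2/2}$. These functions are orthogonal in $L^2(dx)$, each with squared norm $(\pi/c)^{d/2}$. Setting $x=y$ in (7) gives, for $\tau>0$,

$$\sum_\alpha e^{-\tau|\alpha|}\psi_\alpha(x)^2=(1-e^{-2\tau})^{-d/2}e^{-c\tanh(\tau/2)|x|^2}. \tag{8}$$

**Gauss quadrature.** The zeros $u_1,\dots,u_k$ of $H_k$ satisfy $u_i^2\le4k$. There are weights $w_i>0$ with $\sum_iw_ip(u_i)=E_\gamma p$ whenever $\deg p\le2k-1$. If $g$ is smooth, $\gamma$-integrable and has $g^{(2k)}\ge0$, then $\sum_iw_ig(u_i)\le E_\gamma g$, because its Hermite interpolant lies below it.

### A.2 Moment Restrictions

**Proof of Theorem 3.1.** By (2), we have $2q/(1-q^2)=cs$ and $q^2/(1-q^2)=(c-1)/2$. Hence (7) gives

$$\sum_\alpha q^{|\alpha|}f_\alpha(x)f_\alpha(y)=(1-q^2)^{-d/2}\exp\Big(c^2s\,x\cdot y-\frac{c^2-1}2(|x|^2+|y|^2)\Big).$$

Since $c^2=1/(1-s^2)$, the right side equals $c^{-d}(1-q^2)^{-d/2}K_s(x,y)$.

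The output density is $r_\mu(y)=\int K_{\sqrt s}(x,y)\,\mu(dx)$, and $r_\gamma=1$. Orthonormality gives

$$\int K_{\sqrt s}(x,y)K_{\sqrt s}(x',y)\,\gamma(dy)=K_s(x,x').$$

Therefore $E_\gamma(r_\mu-\lambda)^2=\iint K_s\,d\nu\,d\nu$, where $\nu=\mu-\lambda\gamma$.

Define $S_\tau=(\sum_\alpha e^{-\tau|\alpha|}f_\alpha^2)^{1/2}$. By (8),

$$S_\tau(x)\le C^de^{|x|^2/2},\qquad E_\gamma S_\tau\le C^d. \tag{9}$$

The series above is dominated by $S_\eta(x)S_\eta(y)$, so it may be integrated term by term. ∎

**Proof of Proposition 3.2.** Take $\lambda=E_\mu f_0/E_\gamma f_0$. Since $0<f_0\le1$ and $E_\gamma f_0=c^{-d/2}$, we have $0<\lambda\le c^{d/2}$. The space $\mathcal F_n$ is spanned by $\mathcal F_n^0$ and $f_0$, so $\nu=\mu-\lambda\gamma$ annihilates it.

As $E_\gamma r_\mu=1$, we have $\chi^2(\mu)\le E_\gamma(r_\mu-\lambda)^2$. Theorem 3.1 and Minkowski's inequality give

$$\chi^2(\mu)\le C^de^{-(\eta-\tau)n}\sum_\alpha e^{-\tau|\alpha|}\Big(\int f_\alpha\,d\nu\Big)^2\le C^de^{-(\eta-\tau)n}\big(E_\mu S_\tau+\lambda E_\gamma S_\tau\big)^2 .$$

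Now apply (9) and $E_\mu e^{|X|^2/2}\ge1$. ∎

**Proof of Proposition 3.3.** We write $f_j$ as the conditional mean of a bounded function of the output. Put

$$b=\frac q{1-q},\qquad\beta=\sqrt{1+2b}=\sqrt{\frac{1+q}{1-q}},\qquad z=1+b(1-s)=\frac{1+q}{1+q^2},$$

and define $\Psi_j(y)=\sqrt z\,q^{-j/2}H_j(\beta y)e^{-by^2/2}$. For $U\sim N(\sqrt s\,x,1-s)$, the generating function in (6) and a Gaussian integral give

$$\sum_j\frac{t^j}{\sqrt{j!}}E\Psi_j(U)=\exp\Big(\frac{\beta\sqrt s}{z\sqrt q}\,tx+\frac{t^2}{2q}\Big(\frac{\beta^2(1-s)}z-1\Big)-\frac{bs}{2z}x^2\Big).$$

By (2),

$$\frac{\beta^2s}{qz^2}=2c,\qquad \frac{\beta^2(1-s)}z=1-q,\qquad \frac{bs}z=c-1 .$$

The right side is thus $\exp(\sqrt{2c}\,tx-t^2/2-(c-1)x^2/2)$. Comparing coefficients yields $E\Psi_j(U)=f_j(x)$, and so

$$E_\mu f_j-E_\gamma f_j=E_\gamma[\Psi_j\,(r_\mu-1)].$$

A change of variables gives $E_\gamma\Psi_j^2=zq^{-j}/\beta$. Also,

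$$q^jH_j(\beta y)^2\le K_q(\beta y,\beta y)=(1-q^2)^{-1/2}e^{by^2},$$

so $\|\Psi_j\|_\infty\le Cq^{-j}$. Write $h=\sqrt{h^2(\mu)}$. The identity $r-1=(\sqrt r-1)^2+2(\sqrt r-1)$ and Cauchy–Schwarz give

$$|E_\mu f_j-E_\gamma f_j|\le C\big(q^{-j}h^2+q^{-j/2}h\big).$$

Under the hypothesis, the sum of these bounds over $j\le n$ is at most $C(c_0+\sqrt{c_0})\,n^{-1/4}$.

Finally, let $f=\sum_{j\le n}a_jf_j$. Orthogonality of the $\psi_j$ gives $a_j=\sqrt{2c}\,E_\gamma[\psi_jf]$. Identity (8) with $\tau=1/n$ gives $\|\psi_j\|_\infty\le Cn^{1/4}$ for $j\le n$. Hence $|a_j|\le Cn^{1/4}E_\gamma|f|$, and (4) follows if $c_0$ is small enough. ∎

### A.3 Proof of Theorem 3.5 (Convergence)

We use the parameters (5) and the meaning of $o(1)$ from Section 3.1. Each of the quantities

$$C^d,\qquad L^C,\qquad M\le\binom{n+d}d\le\big(e(1+n/d)\big)^d,\qquad \operatorname{vol}(B)\le(2\pi eA^2/d)^{d/2}$$

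is at most $m^{o(1)}$. For large $L/d$, Markov's inequality gives $\gamma(B)\ge1/2$. Norms in this section refer to Lebesgue measure.

Let $\mathcal G_n=\varphi\mathcal F_n=\operatorname{span}\{\psi_\alpha:|\alpha|\le n\}$. Define

$$\tilde\partial_jg=\varphi\,\partial_j(g/\varphi)=\partial_jg+x_jg,$$

where $x_j$ here denotes the $j$th coordinate, and write $\widetilde\nabla$ for the vector of these operators. By (6), both $\partial_j$ and $\tilde\partial_j$ map $\mathcal G_k$ to $\mathcal G_{k+1}$ with $L^2$ operator norm at most $C\sqrt{k+1}$.

**Lemma A.1 (Localization).** *There is $\delta=\delta(P,\epsilon)\in(0,\epsilon/4]$ such that every $g\in\mathcal G_{n+2}$ satisfies*

$$\|g\|_\infty\le m^{o(1)}\|g\|_2,\qquad\int_{B^c}|g|\,dx\le m^{-\delta+o(1)}\|g\|_2 .$$

*Proof.* Let $\|g\|_2=1$. For every fixed $\tau>0$, Cauchy–Schwarz and (8) give

$$g(x)^2\le C^d\exp\big(\tau n-c\tanh(\tau/2)|x|^2\big).$$

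The first claim follows because $n\le cL$ and $\tau$ is arbitrary.

For the second, choose $\tau$ so small that

$$4\delta':=c\Big(\tanh\frac\tau2-\frac\tau2\cdot\frac{1-2\epsilon}{1-\epsilon}\Big)>0 .$$

Outside $B$ we have $n\le\frac{1-2\epsilon}{1-\epsilon}\,c|x|^2/2$, and therefore $|g(x)|\le C^de^{-2\delta'|x|^2}$. It follows that $\int_{B^c}|g|\le C^de^{-\delta'A^2}\le C^dm^{-\delta'}$. Take $\delta=\min(\delta',\epsilon/4)$. ∎

**Lemma A.2 (Spectrum of the gradient covariance).** *If $g\in\mathcal G_n$ and $\int g\,dx=0$, then $\|\widetilde\nabla g\|_2\ge m^{-o(1)}\|g\|_2$.*

*Proof.* Let $\|g\|_2=1$, and write $g=t\varphi+g^\perp$ with $g^\perp$ orthogonal to $\varphi$. Integration by parts gives

$$\|\widetilde\nabla g\|_2^2=\big\langle g,(-\Delta+|x|^2-d)g\big\rangle\ge2\|g^\perp\|_2^2,$$

because this harmonic oscillator has spectrum $\{0,2,4,\dots\}$ and its kernel is spanned by $\varphi$.

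Since $\int_Bg=-\int_{B^c}g$, Lemma A.1 gives

$$|t|\,\gamma(B)\le\operatorname{vol}(B)^{1/2}\|g^\perp\|_2+m^{-\delta+o(1)}.$$

Using $\|\varphi\|_2\le1$, we obtain $1\le|t|+\|g^\perp\|_2\le m^{o(1)}\|g^\perp\|_2+m^{-\delta+o(1)}$. Hence $\|g^\perp\|_2\ge m^{-o(1)}$. ∎

**Proof of Theorem 3.5.** Put $g_k=\varphi\xi_k$. These functions are orthonormal and have integral zero. By Lemma A.2, the matrix

$$G_{kl}=\int\widetilde\nabla g_k\cdot\widetilde\nabla g_l\,dx$$

has smallest eigenvalue at least $m^{-o(1)}$.

*Step 1: the initial sample.* For bounded $g$ define

$$\widehat E[g]=\frac{\gamma(B)}m\sum_i\frac{g(x_i)}{\varphi(x_i)} .$$

This random variable has mean $\int_Bg\,dx$. Its variance is at most

$$m^{-1}(2\pi)^{d/2}e^{A^2/2}\operatorname{vol}(B)\,\|g\|_\infty^2\le m^{-\epsilon+o(1)}\|g\|_\infty^2 .$$

Apply this to the functions $1$, $g_k$ and $\widetilde\nabla g_k\cdot\widetilde\nabla g_l$. There are at most $m^{o(1)}$ of them, and each is bounded by $m^{o(1)}$ by Lemma A.1. By Chebyshev's inequality and a union bound, with probability $1-o(1)$ all their sampling errors are at most $m^{-\epsilon/4}$. The $x_i$ are almost surely distinct. We work on the event that both statements hold.

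We have $F_k(0)=\widehat E[g_k]$ and $\widehat G_{kl}=\widehat E[\widetilde\nabla g_k\cdot\widetilde\nabla g_l]$. Lemma A.1 bounds the corresponding integrals over $B^c$ by $m^{-\delta+o(1)}$. For the products, use the supremum bound on one factor and the tail bound on the other. Consequently $\|\widehat G-G\|\le m^{-\delta+o(1)}$, and

$$\widehat E[1]\le m^{o(1)},\qquad|F(0)|\le m^{-\delta+o(1)},\qquad\|\widehat G^{-1}\|\le m^{o(1)}. \tag{10}$$

*Step 2: contraction.* Let $\rho=m^{-\delta/2}$ and $|\theta|\le\rho$. Since $v_\theta=\sum_k\theta_k\widetilde\nabla g_k$, Lemma A.1 bounds both $v_\theta$ and its Jacobian by $m^{o(1)}\rho$ on all of $\mathbb R^d$. For large $L/d$ this is less than $1/(A+1)$. Every $y$ on the segment from $x_i$ to $x_i+v_\theta(x_i)$ then satisfies

$$|y|^2/2\le|x_i|^2/2+1,\qquad\text{so that}\qquad 1/\varphi(y)\le e/\varphi(x_i). \tag{11}$$

The Hessian of $\xi_k$ has entries $(\tilde\partial_j\tilde\partial_{j'}g_k)/\varphi$. On this segment its norm is therefore at most $m^{o(1)}/\varphi(x_i)$. The Jacobian $F'$ of $F$ satisfies

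$$F'_{kl}(\theta)-\widehat G_{kl}=\frac{\gamma(B)}m\sum_i\big[\nabla\xi_k(x_i+v_\theta(x_i))-\nabla\xi_k(x_i)\big]\cdot\widetilde\nabla g_l(x_i),$$

so $\|F'(\theta)-\widehat G\|\le m^{o(1)}\rho\,\widehat E[1]$.

By (10), for large $L/d$ the map $\theta\mapsto\theta-\widehat G^{-1}F(\theta)$ is $\frac12$-Lipschitz on the ball $|\theta|\le\rho$. It sends $0$ to a point of norm at most $\rho/2$. It is thus a contraction of the ball, and its fixed point satisfies $F(\theta^*)=0$. This is (3).

*Step 3: the remaining claims.* The map $x\mapsto x+v_{\theta^*}(x)$ is injective because $v_{\theta^*}$ has Lipschitz constant below one. The transported points are therefore distinct. By (10) and (11), $E_\mu e^{|X|^2/2}\le2e\,\widehat E[1]\le m^{o(1)}$. ∎

### A.4 Proof of Theorem 3.6 (Optimal Rate)

The first lemma restores the power constraint. Subscripts indicate the signal-to-noise ratio.

**Lemma A.3 (Rescaling).** *Let $P'>P$ and $s'=P'/(1+P')$. Let $X\sim\mu$ be compactly supported and put $\sigma^2=E|X|^2/d$. Then $|\sigma^2-1|\le\sqrt{2\chi^2_{P'}(\mu)}/s'$. If $\chi_{P'}^2(\mu)$ is below a threshold depending only on $P$ and $P'$, then $X/\sigma$ meets the power constraint and its gap at $P$ is at most $\chi^2_{P'}(\mu)$.*

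*Proof.* At ratio $P'$ we have $E_\gamma[(|y|^2-d)(r_\mu-1)]=s'd(\sigma^2-1)$. The first claim follows from Cauchy–Schwarz and $E_\gamma(|y|^2-d)^2=2d$.

For a small enough threshold, it follows that $P'':=P/\sigma^2\le P'$. The output of $X/\sigma$ is $Y=\sqrt{P''}X+Z$, which has $E|Y|^2=d(1+P)$. The relative entropy of $Y$ with respect to $N(0,vI)$ is minimized at $v=1+P$, where by (1) it equals the gap. Taking $v=1+P''$ instead shows that the gap is at most $D_{P''}(\mu)$.

The normalized output at $P''$ arises from the one at $P'$ through a Gaussian channel that preserves $\gamma$. By data processing, $D_{P''}(\mu)\le D_{P'}(\mu)\le\chi^2_{P'}(\mu)$. ∎

In the next two lemmas $d=1$. For a polynomial $p$, write $p^\sharp(x)=p(\sqrt c\,x)e^{-(c-1)x^2/2}$. Then

$$E_\gamma p^\sharp=c^{-1/2}E_\gamma p,\qquad E_\gamma|p^\sharp|=c^{-1/2}E_\gamma|p|. \tag{12}$$

**Lemma A.4 (Location of mass).** *Suppose that (4) holds, $k\ge2$ and $2k+2\le n$. Then $\mu$ gives positive mass to $\{x:|\sqrt c\,x-2\sqrt k|<12k^{1/6}\}$.*

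*Proof.* Let $\omega=\lceil k^{2/3}\rceil$ and $p_0=\omega^{-1/2}\sum_{j=k-\omega+1}^kH_j$, so that $E_\gamma p_0^2=1$. Expand $(u-2\sqrt k)p_0(u)$ using (6):

- For $k-\omega+2\le j\le k-1$, the coefficient of $H_j$ is $\omega^{-1/2}(\sqrt j+\sqrt{j+1}-2\sqrt k)$, which has modulus at most $2\sqrt{\omega/k}$.
- At most four other coefficients are nonzero, and each has modulus at most $2\sqrt{k/\omega}$.

With $\ell=12k^{1/6}$, this gives

$$E_\gamma\big[(u-2\sqrt k)^2p_0^2\big]\le\frac{4\omega^2}k+\frac{16k}\omega\le32k^{1/3}\le\frac{\ell^2}4 .$$

The polynomial $p=(\ell^2-(u-2\sqrt k)^2)\,p_0^2$ has degree $2k+2$. It satisfies $E_\gamma p\ge\frac34\ell^2$ and $E_\gamma|p|\le\frac54\ell^2$. By (4) and (12), $E_\mu p^\sharp>0$. Since $p^\sharp\le0$ outside the stated interval, the claim follows. ∎

**Lemma A.5 (Size of atoms).** *Suppose that (4) holds with $n=2N$, and let $0<\epsilon<1$. If $cx^2\le4(1-\epsilon)N$, then $\mu(\{x\})\le3e^{4/\epsilon}e^{-x^2/2}$.*

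*Proof.* Put $u=\sqrt c\,x$ and $S=\sum_{j\le N}H_j(u)^2$. The polynomial $p(t)=(\sum_{j\le N}H_j(u)H_j(t))^2$ is nonnegative, with $p(u)=S^2$ and $E_\gamma p=S$. By (4) and (12),

$$\mu(\{x\})\,S^2e^{-(c-1)x^2/2}\le E_\mu p^\sharp\le\tfrac54S. \tag{13}$$

To bound $S$ from below, use (7) in the form

$$T(\tau):=\sum_je^{-\tau j}H_j(u)^2=(1-e^{-2\tau})^{-1/2}\exp\frac{u^2}{1+e^\tau}.$$

The derivative of $1/(1+e^\tau)$ lies in $[-1/4,0]$. Hence

$$T(\tau)\ge e^{u^2/2-\tau u^2/4},\qquad T(\tau/2)\le\sqrt2\,e^{\tau u^2/8}\,T(\tau).$$

Take $\tau=4/(\epsilon N)$. Since $u^2\le4(1-\epsilon)N$,

$$\sum_{j>N}e^{-\tau j}H_j(u)^2\le e^{-\tau N/2}T(\tau/2)\le\sqrt2\,e^{-2}\,T(\tau)\le\tfrac12T(\tau).$$

Thus $S\ge\frac12T(\tau)\ge\frac12e^{-4/\epsilon}e^{cx^2/2}$. Insert this in (13). ∎

**Proof of Theorem 3.6.** *Upper bound.* Fix $P'>P$, with associated constants $c'$ and $\eta'$. Fix also $\epsilon\in(0,1/4)$ and $\tau\in(0,\eta')$. Theorem 3.5 and Proposition 3.2, both applied at $P'$, give a uniform measure on $m$ distinct points with

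$$\chi^2_{P'}(\mu)\le m^{-(1-2\epsilon)c'(\eta'-\tau)+o(1)} .$$

By Lemma A.3, this also bounds $\Delta_d(m)$ at $P$. By data processing, it bounds $h^2_P(\mu)$, $D_P(\mu)$ and $\chi^2_P(\mu)$. The quantity $(1-2\epsilon)c'(\eta'-\tau)$ tends to $\kappa$ as $\epsilon,\tau\downarrow0$ and $P'\downarrow P$.

*Lower bound.* By (1), it suffices to bound $h^2(\mu)$ from below. Passing to the first coordinate cannot increase $h^2$. We may therefore assume that $\mu$ is a finitely supported measure on $\mathbb R$ whose atoms all have mass at least $1/m$.

Fix $\epsilon\in(0,1/4)$ and put

$$N=\Big\lceil\frac{c\log m}{2(1-3\epsilon)}\Big\rceil,\qquad k=\lfloor(1-2\epsilon)N\rfloor .$$

Suppose that $h^2(\mu)\le c_0(2N)^{-1/2}e^{-2\eta N}$. Then (4) holds with $n=2N$, by Proposition 3.3. For large $m$, Lemma A.4 provides an atom $x$ with $cx^2=4(1-2\epsilon+o(1))N$. Lemma A.5 applies to this atom and gives

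$$\frac1m\le3e^{4/\epsilon}e^{-x^2/2}=m^{-\frac{1-2\epsilon}{1-3\epsilon}+o(1)},$$

which is false for large $m$. Hence

$$h^2(\mu)>c_0(2N)^{-1/2}e^{-2\eta N}=m^{-\kappa/(1-3\epsilon)-o(1)}.$$

The threshold for $m$ depends only on $P$ and $\epsilon$. Letting $\epsilon\downarrow0$ completes the proof. ∎

### A.5 Proof of Theorem 3.7 (Cardinality and Peak Constraints)

*Lower bounds.* Suppose that $\mu$ is supported on $x_1,\dots,x_m$. The function

$$f(x)=e^{-(c-1)x^2/2}\prod_i(x-x_i)^2$$

is nonnegative, belongs to $\mathcal F_{2m}$ and has $E_\mu f=0$. It violates (4), so Proposition 3.3 gives $h^2(\mu)>c_0(2m)^{-1/2}e^{-2\eta m}$.

Suppose instead that $\mu$ is supported in $[-A,A]$. Let $k\ge2$ be the least integer with $2\sqrt k-12k^{1/6}\ge\sqrt c\,A$. By Lemma A.4, condition (4) fails for $n=2k+2=(1+o(1))cA^2/2$. Proposition 3.3 gives $h^2(\mu)\ge e^{-(\kappa+o(1))A^2/2}$. In both cases (1) transfers the bound to the gap.

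*Upper bounds.* Fix $P'>P$, with associated constants $c'$ and $\eta'$. From the $k$-point Gauss rule define

$$x_i=u_i/\sqrt{c'},\qquad\mu_k\propto\sum_iw_i\,e^{(c'-1)x_i^2/2}\,\delta_{x_i}.$$

By (12) and the exactness of the rule, $\mu_k$ satisfies (3) at $P'$ with $n=2k-1$. The normalizing sum is at least one and $u_i^2\le4k$, so

$$E_{\mu_k}e^{X^2/2}\le\sum_iw_ie^{u_i^2/2}\le e^2\sum_iw_ie^{(1-1/k)u_i^2/2}\le e^2\sqrt k .$$

The last step uses that $e^{(1-1/k)u^2/2}$ has nonnegative even derivatives and Gaussian mean $\sqrt k$.

Proposition 3.2, with $\tau$ arbitrarily small, gives $\chi_{P'}^2(\mu_k)\le e^{-(2\eta'-o(1))k}$. By Lemma A.3, rescaling by a factor $1+o(1)$ yields an input that meets the power constraint and has gap at most $e^{-(2\eta'-o(1))k}$ at $P$. This input has $k$ atoms and amplitude at most $(2+o(1))\sqrt{k/c'}$.

For the cardinality constraint take $k=m$. For the peak constraint take $k=\lfloor(1-\epsilon)c'A^2/4\rfloor$. Letting $\epsilon\downarrow0$ and $P'\downarrow P$ proves both upper bounds. ∎
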